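\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\NA}{\mathtt{NA}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\title{Why does almost any imputation suffice for prediction?\\ An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why can missing values be filled in almost arbitrarily, at no asymptotic cost for prediction? Le Morvan, Josse, Scornet and Varoquaux proved that regression on imputed data is Bayes optimal for almost all smooth imputation functions, whatever the missing-values mechanism. Their proof rests on Thom's transversality theorem. Here we prove the full statement without differential topology. The argument is a pigeonhole count: when one imputation function is shifted, different shifts make disjoint sets of inputs ambiguous, and a cube has room for only finitely many disjoint sets above a given volume. It follows that an explicit rule recovers the incomplete data from the imputed data. The same idea covers covariates without a density, and shows that a random offset makes any measurable imputation Bayes optimal.
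\end{abstract}

\section{Introduction}

Most learning algorithms expect complete inputs. Incomplete data are therefore usually imputed first, and a predictor is then fitted to the result. This raises a concern: the learner is not told which entries were imputed, although the fact that a value is missing may itself predict the outcome.

The theory is reassuring. \citet{josse2019} proved that constant imputation is consistent when a single variable is missing at random. Still with one incomplete variable, \citet{bertsimas2024} treated general imputation rules, and explained consistency by the learner's ability to \emph{de-impute}, that is, to tell imputed values from observed ones. The general result is due to \citet[Theorem~3.1]{lemorvan2021}: with any number of incomplete variables and any missingness mechanism, almost all smooth imputations lead to the Bayes risk.

The proof of this last result is heavier than its statement suggests. It views the imputed data as a union of manifolds and controls their intersections with Thom's transversality theorem, which itself relies on Sard's theorem. To our knowledge it has remained the only proof at this level of generality. In particular, the extension to quantile regression by \citet{zaffran2023} reuses its two geometric lemmas.

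We give a proof that needs only the elementary properties of a measure and one bump function. Our contributions are the following:
\begin{itemize}[leftmargin=1.5em, itemsep=.5ex]
    \item We prove the theorem of \citet{lemorvan2021} \emph{at full strength}: the same imputation functions, the same meaning of ``almost all'', and one exceptional set for all data distributions. The proof consists of one short lemma and an explicit de-imputation rule.
    \item We show that the density assumption on the covariates can be dropped, provided that the exceptional set may depend on their distribution.
    \item We show that smoothness can be dropped too: any measurable imputation becomes Bayes optimal once a random constant per variable is added to the imputed values.
\end{itemize}

\section{Problem setting}

\paragraph{Notations} We keep the notations of \citet{lemorvan2021}. The data are i.i.d.\ copies of $(X,M,Y)$, with covariates $X\in\RR^d$, missing data pattern $M\in\{0,1\}^d$ and response $Y\in\RR$. A pattern $m$ splits the indices into $mis(m)=\{j: m_j=1\}$ and $obs(m)=\{j: m_j=0\}$, so that $m=0$ is the complete pattern. The learner sees $\widetilde X\in(\RR\cup\{\NA\})^d$, which is $X$ with the entries in $mis(M)$ replaced by $\NA$. We write $\lambda$ for the Lebesgue measure on $\RR^d$, and regard $\RR^0$ as a single point. All predictors and imputation functions are Borel measurable.

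\paragraph{Assumptions} Unless stated otherwise, we suppose that
\begin{equation}
    \label{eq:assumptions}
    X \text{ has a density on } \RR^d \qquad\text{and}\qquad \E[Y^2]<\infty .
\end{equation}
The pattern $M$ may depend on $(X,Y)$ in any way. \citet{lemorvan2021} also assume second moments for $X$ and a model $Y=f^\star(X)+\epsilon$. We will use neither.

\paragraph{Bayes predictor} The risk of a predictor $f$ on incomplete data is $\Rcal(f)=\E[(Y-f(\widetilde X))^2]$. Its minimum $\Rcal^\star$ is attained by the Bayes predictor $\tilde f^\star(\widetilde X)=\E[Y\mid\widetilde X]$.

\begin{definition}[Optimality and consistency]
A predictor $f$ is \emph{Bayes optimal} if $\Rcal(f)=\Rcal^\star$, and estimators $f_n$ are \emph{Bayes consistent} if $\Rcal(f_n)\to\Rcal^\star$. A regression algorithm on $\RR^d$ is \emph{universally consistent} if, trained on i.i.d.\ copies of any $(Z,Y)\in\RR^d\times\RR$ with $\E[Y^2]<\infty$, its risk converges to $\min_g\E[(Y-g(Z))^2]$.
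\end{definition}

Convergence may be in mean, in probability or almost sure, as long as the same mode is used in both notions of consistency.

\section{An elementary analysis of Impute-then-regress procedures}

\subsection{Imputation and de-imputation}
\label{ss:imputation}

An imputation $\Phi$ is specified by one function $\phi^{(m)}:\RR^{|obs(m)|}\to\RR^{|mis(m)|}$ for each pattern $m$, with components $\phi^{(m)}_j$, $j\in mis(m)$. Masking a vector $x$ by $m$ and then imputing it gives the vector $T_m(x)$ defined by
\begin{equation*}
    T_m(x)_{obs(m)}=x_{obs(m)},\qquad T_m(x)_{mis(m)}=\phi^{(m)}(x_{obs(m)}).
\end{equation*}
The imputed data are $Z=\Phi(\widetilde X):=T_M(X)$, and the regression step aims at
\begin{equation*}
    g^\star_\Phi\in\underset{g:\RR^d\to\RR}{\operatorname{argmin}}\ \Rcal(g\circ\Phi).
\end{equation*}
We denote by $\Fcal^I$ the set of imputations, and by $\Fcal^I_\infty$ the subset for which every $\phi^{(m)}$ is $\Ccal^\infty$.

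By construction, $T_m(x)$ lies on the graph
\begin{equation*}
    G_m=\{z\in\RR^d:\ z_{mis(m)}=\phi^{(m)}(z_{obs(m)})\}.
\end{equation*}
This suggests a way to undo the imputation: erase every entry that $\Phi$ could have written. Formally, we define a Borel map $D_\Phi:\RR^d\to(\RR\cup\{\NA\})^d$ by
\begin{equation}
    \label{eq:decoder}
    D_\Phi(z)_j=
    \begin{cases}
        \NA & \text{if } z\in G_p \text{ for some pattern } p \text{ with } p_j=1,\\
        z_j & \text{otherwise.}
    \end{cases}
\end{equation}

\paragraph{The meaning of ``almost all''} As in \citet{lemorvan2021}, a property holds for \emph{almost all} imputations if it holds on a \emph{residual} set, that is, outside a countable union of closed sets with empty interior. Each $\phi^{(m)}$ ranges over a space with the Whitney $\Ccal^\infty$ topology \citep[Chapter~II, \S3]{gg1973}, and $\Fcal^I_\infty$ is the product of these spaces. The basic neighborhoods of a function $\phi$ are the sets
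\begin{equation*}
    \{\psi:\ \|\partial^\alpha(\psi-\phi)(u)\|<\delta(u)\ \text{ for all } u \text{ and all } |\alpha|\le r\},
\end{equation*}
where $r\ge0$ is an integer and $\delta$ is a positive continuous function. We use only two immediate consequences of this definition.
\begin{enumerate}[label=(T\arabic*), leftmargin=3em, itemsep=.5ex]
    \item\label{t1} The topology is finer than the metrizable topology of uniform convergence on compact sets. (Take $r=0$ and $\delta$ constant.)
    \item\label{t2} If $\Phi_t$ is obtained from $\Phi$ by adding $t\chi$ to one component $\phi^{(p)}_j$, where $\chi$ is smooth with compact support, then $\Phi_t\to\Phi$ as $t\to0$. (On that support, $\delta$ has a positive minimum and each derivative of $\chi$ is bounded.)
\end{enumerate}
Both also hold for the compact-open $\Ccal^\infty$ topology, so our results are valid for either choice.

\subsection{Almost all imputations can be undone}

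\begin{theorem}[Bayes consistency for almost all imputations]
\label{th:main}
There is a residual set $\Gcal\subset\Fcal^I_\infty$ such that, for every $\Phi\in\Gcal$ and every distribution of $(X,M,Y)$ satisfying \eqref{eq:assumptions}:
\begin{enumerate}[label=(\roman*), itemsep=0ex]
    \item $D_\Phi(\Phi(\widetilde X))=\widetilde X$ almost surely;
    \item $g^\star_\Phi\circ\Phi$ is Bayes optimal;
    \item training a universally consistent algorithm on the imputed data yields a Bayes consistent estimator.
\end{enumerate}
\end{theorem}

The whole proof is in Appendices~\ref{ss:lemma} and~\ref{ss:theorem}. Statements (ii) and (iii) are Theorem~3.1 of \citet{lemorvan2021}. The plan of deducing them from the recovery of the pattern is not new: it underlies the original proof, where the graphs $G_m$ are introduced, and it is the de-imputation principle of \citet{bertsimas2024}. What changes is how recovery is established.

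The original proof shows that each $G_m$ is a manifold, by the preimage theorem. It makes graphs of equal dimension transverse, by Thom's theorem. It then computes the dimension of their intersections, in two cases according to whether more than $d/2$ entries are missing. Finally, it builds a predictor one manifold at a time, by increasing dimension. These steps describe the geometry of the intersections, which our argument does not. But for prediction we only need to know that the data avoid them.

Our key idea is to measure the ambiguity directly in the space of complete inputs. Given a true pattern $m$ and a rival pattern $p\notin\{0,m\}$, call $x\in\RR^d$ ambiguous if $T_m(x)\in G_p$. Now add $t$ to one component of $\phi^{(p)}$. The graph $G_p$ moves while the point $T_m(x)$ stays in place, so \emph{each $x$ is ambiguous for at most one value of $t$}. Within a cube, only finitely many values of $t$ can therefore give an ambiguous set of volume at least $1/n$. This count treats all pairs of patterns alike, with no tangent spaces, no dimensions and no ordering of the patterns.

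The rest is the usual scheme of genericity proofs, including that of Thom's theorem in \citet{gg1973}: work on a compact set, and cut the perturbation off with a bump function. The count takes the place of Sard's theorem. It rests on the classical fact that a function has at most countably many level sets of positive measure. For related results on the level sets of typical continuous functions, see \citet{bruckner1977} and \citet{cater2004}.

\paragraph{Note on other losses} By (i), any predictor $f$ on incomplete data agrees almost surely with $(f\circ D_\Phi)\circ\Phi$. Imputing with $\Phi\in\Gcal$ thus leaves the best achievable risk unchanged for every loss. This includes binary classification \citep{lemorvan2021} and the pinball loss \citep[Proposition~6.1]{zaffran2023}.

\section{Density and smoothness: neither is essential}

This section is not needed for Theorem~\ref{th:main}. It records two further results that come from the same idea.

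\subsection{What if the covariates have no density?}

\begin{proposition}[Arbitrary covariates]
\label{prop:law}
Fix any distribution for $X$. There is a residual subset of $\Fcal^I_\infty$, depending only on this distribution, on which conclusions (i)--(iii) of Theorem~\ref{th:main} hold for all $M$ and all $Y$ with $\E[Y^2]<\infty$.
\end{proposition}

The proof is in Appendix~\ref{ss:law}. Discrete and mixed covariates are thus covered. The dependence on the distribution cannot be avoided. Indeed, given any $\Phi$, let $a=\Phi(\NA,\dots,\NA)$ and $b\ne a$, and let $(X,M,Y)$ equal $(a,0,0)$ or $(b,(1,\dots,1),1)$ with probability $1/2$ each. Then $\Rcal^\star=0$, while $Z$ is constant and $\Rcal(g^\star_\Phi\circ\Phi)=1/4$.

\subsection{A random offset repairs any imputation}

Imputations based on trees or nearest neighbors are not smooth. Moreover, a topological statement does not say how to find a good imputation near a given one. The next result addresses both points. We write $\odot$ for the entrywise product.

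\begin{proposition}[Random offsets]
\label{prop:offset}
Fix any distribution for $X$ and any $\Phi\in\Fcal^I$. For Lebesgue-almost every $c\in\RR^d$, the imputation $\Phi^c(\widetilde X)=\Phi(\widetilde X)+c\odot M$ satisfies conclusions (i)--(iii) of Theorem~\ref{th:main} for all $M$ and all $Y$ with $\E[Y^2]<\infty$.
\end{proposition}

The proof is in Appendix~\ref{ss:offset}. It is thus enough to draw $c$ once, uniformly in an arbitrarily small ball. This measure-theoretic form of ``almost all'' follows the idea of prevalence \citep{hunt1992}.

As an illustration, take the exceptional imputation given by \citet{lemorvan2021} for $d=2$, namely $\phi^{(0,1)}(x_1)=ax_1$ and $\phi^{(1,0)}(x_2)=x_2/a$ with $a\ne0$. Its two graphs are the same line. After the offset they are the lines $z_2=az_1+c_2$ and $z_2=az_1-ac_1$, which are disjoint unless $c_2=-ac_1$.

\section{Conclusion}

Almost all imputations are harmless for asymptotic prediction because almost all of them can be undone. We have shown that this needs no transversality: it follows from the fact that the vertical shifts of a graph are disjoint. Like the original theorem, our results are purely asymptotic. The rule $D_\Phi$ tests exact equalities, which a learner can only approximate, and we do not address how many samples this takes.

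\begin{thebibliography}{9}

\bibitem[Bertsimas et~al.(2024)]{bertsimas2024}
D.~Bertsimas, A.~Delarue, and J.~Pauphilet.
Simple imputation rules for prediction with missing data: Theoretical guarantees vs.\ empirical performance.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:2104.03158.

\bibitem[Bruckner and Garg(1977)]{bruckner1977}
A.~M. Bruckner and K.~M. Garg.
The level structure of a residual set of continuous functions.
\emph{Transactions of the American Mathematical Society}, 232:307--321, 1977.

\bibitem[Cater(2004)]{cater2004}
F.~S. Cater.
On the level structure of bounded derivatives.
\emph{Real Analysis Exchange}, 29(2):657--662, 2003--2004.

\bibitem[Golubitsky and Guillemin(1973)]{gg1973}
M.~Golubitsky and V.~Guillemin.
\emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem[Hunt et~al.(1992)]{hunt1992}
B.~R. Hunt, T.~Sauer, and J.~A. Yorke.
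Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bulletin of the American Mathematical Society}, 27(2):217--238, 1992.

\bibitem[Josse et~al.(2019)]{josse2019}
J.~Josse, J.~M. Chen, N.~Prost, E.~Scornet, and G.~Varoquaux.
On the consistency of supervised learning with missing values.
arXiv:1902.06931, first version 2019.

\bibitem[Le~Morvan et~al.(2021)]{lemorvan2021}
M.~Le~Morvan, J.~Josse, E.~Scornet, and G.~Varoquaux.
What's a good imputation to predict with missing values?
In \emph{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2106.00311.

\bibitem[Zaffran et~al.(2023)]{zaffran2023}
M.~Zaffran, A.~Dieuleveut, J.~Josse, and Y.~Romano.
Conformal prediction with missing values.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2306.02732.

\end{thebibliography}

\clearpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:null}}
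\label{ss:lemma}

\begin{lemma}
\label{lem:null}
Let $m$ and $p$ be patterns with $p\notin\{0,m\}$. For almost all $\Phi\in\Fcal^I_\infty$, the closed set
\begin{equation*}
    N(\Phi)=\{x\in\RR^d:\ T_m(x)\in G_p\}
\end{equation*}
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
For $n\ge1$, let $K_n=[-n,n]^d$ and
\begin{equation*}
    B_n=\{\Phi\in\Fcal^I_\infty:\ \lambda(K_n\cap N(\Phi))\ge 1/n\}.
\end{equation*}
If $\lambda(N(\Phi))>0$, then $\Phi$ lies in some $B_n$. It thus suffices to show that each $B_n$ is closed and has empty interior.

\underline{Closed:} By \ref{t1}, it is enough to consider a sequence $\Phi_k\in B_n$ converging to $\Phi\in\Fcal^I_\infty$ uniformly on compact sets. For fixed $x$, the equation $T_m(x)_{mis(p)}=\phi^{(p)}(T_m(x)_{obs(p)})$ passes to such a limit. Hence a point that lies in infinitely many $N(\Phi_k)$ lies in $N(\Phi)$. Since $\lambda(K_n)<\infty$,
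\begin{equation*}
    \lambda(K_n\cap N(\Phi))\ \ge\ \lim_{l\to\infty}\lambda\Big(K_n\cap\bigcup_{k\ge l}N(\Phi_k)\Big)\ \ge\ 1/n .
\end{equation*}

\underline{Empty interior:} Fix $\Phi\in\Fcal^I_\infty$ and $j\in mis(p)$. Let $\chi$ be a smooth function with compact support, equal to $1$ on the compact set $\{T_m(x)_{obs(p)}: x\in K_n\}$. Let $\Phi_t$ be $\Phi$ with $\phi^{(p)}_j$ replaced by $\phi^{(p)}_j+t\chi$. As $p\ne m$, this leaves $T_m$ unchanged, so
\begin{equation*}
    x\in K_n\cap N(\Phi_t)\quad\Longrightarrow\quad t=T_m(x)_j-\phi^{(p)}_j\big(T_m(x)_{obs(p)}\big).
\end{equation*}
The sets $K_n\cap N(\Phi_t)$, $t\in\RR$, are therefore pairwise disjoint, and at most $n\lambda(K_n)$ of them have measure at least $1/n$. Thus $\Phi_t\notin B_n$ for all small $t\ne0$. By \ref{t2}, $\Phi$ is not an interior point of $B_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{ss:theorem}

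\begin{proof}
Let $\Gcal$ be the set of $\Phi$ for which the conclusion of Lemma~\ref{lem:null} holds for all the finitely many pairs $(m,p)$. It is residual and does not depend on the data distribution. Let $\Phi\in\Gcal$ and $Z=T_M(X)$. Since $X$ has a density,
\begin{equation}
    \label{eq:avoid}
    P\big(T_m(X)\in G_p\big)=0\qquad\text{whenever } m_j=0 \text{ and } p_j=1 \text{ for some } j.
\end{equation}

(i) Discard these finitely many null events. If $M_j=0$, then $Z$ lies on no $G_p$ with $p_j=1$, so $D_\Phi(Z)_j=Z_j=X_j$. If $M_j=1$, then $D_\Phi(Z)_j=\NA$ because $Z\in G_M$. Hence $D_\Phi(Z)=\widetilde X$.

(ii) Every $g$ satisfies $\Rcal(g\circ\Phi)\ge\Rcal^\star$, and by (i) equality holds for $g=\tilde f^\star\circ D_\Phi$. It therefore holds for any minimizer $g^\star_\Phi$.

(iii) The imputed training data are i.i.d.\ copies of $(Z,Y)$. The output $g_n$ of a universally consistent algorithm thus satisfies $\Rcal(g_n\circ\Phi)\to\min_g\Rcal(g\circ\Phi)=\Rcal^\star$.
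\end{proof}

\subsection{Proof of Proposition~\ref{prop:law}}
\label{ss:law}

\begin{proof}
The proof of Lemma~\ref{lem:null} uses only that $\lambda$ is a Borel measure which is finite on cubes. We may therefore replace $\lambda$ by the distribution of $X$. This gives \eqref{eq:avoid} on a residual set, and (i)--(iii) follow as in Appendix~\ref{ss:theorem}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:offset}}
\label{ss:offset}

\begin{proof}
Write $T^c_m$ and $G^c_p$ for the maps and graphs of $\Phi^c$, and fix $m,p,j$ with $m_j=0$ and $p_j=1$. The vector $z=T^c_m(x)=T_m(x)+c\odot m$ does not depend on $c_j$, and $z\in G^c_p$ forces $c_j=z_j-\phi^{(p)}_j(z_{obs(p)})$. So, once $x$ and the other coordinates of $c$ are fixed, at most one value of $c_j$ gives $T^c_m(x)\in G^c_p$. This condition is Borel in $(x,c)$, and Tonelli's theorem yields
\begin{equation*}
    \int_{\RR^d}P\big(T^c_m(X)\in G^c_p\big)\,dc=0 .
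\end{equation*}
There are finitely many triples $(m,p,j)$, so $\Phi^c$ satisfies \eqref{eq:avoid} for almost every $c$. The derivation of (i)--(iii) from \eqref{eq:avoid} in Appendix~\ref{ss:theorem} uses neither smoothness nor a density.
\end{proof}

\section{Additional results}

\subsection{Choosing the imputation functions one at a time}

Theorem~\ref{th:main} states genericity jointly in all the functions $\phi^{(m)}$. \citet{lemorvan2021} apply Thom's theorem to one function with another held fixed, so ``almost all'' could also be read one pattern at a time. Our argument covers this reading as well.

The set $N(\Phi)$ depends only on $\phi^{(m)}$ and $\phi^{(p)}$, and the proof of Lemma~\ref{lem:null} perturbs only $\phi^{(p)}$. The same proof thus shows that, for \emph{every} smooth $\phi^{(m)}$, this set is null for almost all $\phi^{(p)}$. List the patterns in any order that starts with $0$, and choose their imputation functions in turn. At the turn of $p$, a residual set of choices makes $\{x:T_m(x)\in G_p\}$ null for all earlier patterns $m$. With such choices and under \eqref{eq:assumptions}, $M$ is almost surely the last pattern $p$ in the list such that $Z\in G_p$. Hence $\widetilde X$ is again almost surely a Borel function of $Z$, and conclusions (ii) and (iii) follow as before.

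\end{document}
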